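# Multi-armed Bandits and the Limits of Decomposition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Finite Markov projects produce outcomes from a finite set, and the criterion is the expectation of an arbitrary continuous function of the sequence of outcomes. We ask how much information must be exchanged between the projects to make a first choice that is within $\varepsilon$ of optimal. There are exactly three cases. For a discounted criterion, with discount factors that may depend on the outcome, one round of $O(\log 1/\varepsilon)$ bits per project suffices. For any other function of the first two outcomes, two such rounds suffice and, with three or more projects, one does not. For every remaining criterion, and any sufficiently large fixed number of projects, a deterministic procedure needs at least a constant times $\varepsilon^{-1/2}$ bits however many rounds it uses, and no finite exchange of continuous real-valued messages always finds an optimal choice. Whittle's product formula shows that the exponent cannot in general be improved.

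*Keywords:* BANDIT PROCESSES; GITTINS INDEX; DECOMPOSITION; NON-GEOMETRIC DISCOUNTING; COMMUNICATION COMPLEXITY

## 1. INTRODUCTION

The theorem of Gittins and Jones (1974; see also Gittins, 1979) takes the multi-armed bandit problem apart. Each of $N$ projects is studied alone, each reports one number, and a comparison of these numbers settles what to do. The proof by Whittle (1980) shows how remarkable this is. His formula for the maximal reward involves a whole curve for each project, namely its value as a function of a retirement reward. Yet the optimal decision depends on only one point of each curve.

It is natural to ask for which other criteria the problem can be taken apart. Berry and Fristedt (1985, Chapter 6) showed that, among regular discount sequences, only the geometric ones make it optimal to rank arms by their break-even values against a known arm. Lattimore (2016) gives a finite-horizon counterexample with Gaussian arms. Banks and Sundaram (1994) exclude an index when there are switching costs. The scope of index rules has been delimited in sequencing by Rothkopf and Smith (1984), and in search by Olszewski and Weber (2015) and Choi (2026). Chen and Urgun (2026) give behavioural axioms that lead to an index.

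These results concern ranking by a single number, and leave the larger question open. A vector of indices might succeed where one index fails. So might a dialogue in which projects bid, receive prices and bid again, as is suggested by the Lagrangian method of Whittle (1988).

We answer this question for finite Markov projects and all continuous criteria on a finite set of outcomes. The required decision is the first choice of project, which any nearly optimal policy must make nearly optimally. Dialogue turns out to add just one class to the discounted criteria: those that look only two steps ahead (Theorem 1). For every other criterion, once $N$ exceeds a constant depending on the criterion, no deterministic dialogue can be brief (Theorem 2). This covers, for example, total reward over any horizon of three or more steps, every summable non-geometric discount sequence with a non-zero term beyond the second, and exponential utility of a discounted reward. The bounds are unconditional, and allow unlimited computation on each project.

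The proof shows that, outside the two classes, one can always arrange a reversal of priorities. A project that is passed over at the first step becomes urgent at the second, and what it reveals competes at the third with what the first project revealed. The first choice then depends on an inner product of two long vectors belonging to different projects.

The passage from such a structure to a bound on communication is the standard crossing argument of Mount and Reiter (1974) and Yao (1979), used for allocation problems by Nisan and Segal (2006). Real-valued messages were studied by Abelson (1980). The positive result for discounted criteria is that of Gittins, with Whittle's proof. Section 6 shows that the exponent is sharp, and treats randomized procedures for finite horizons.

## 2. PRELIMINARIES

Let $\Sigma$ be a finite set of at least two *outcomes*. A *history* is a finite word $h$ over $\Sigma$, of length $|h|$, and $o$ denotes the empty history. The *criterion* is a function $U$ of the infinite sequence $w=w_1w_2\ldots$ of outcomes.

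Let $\omega_n$ be the greatest difference between values of $U$ at sequences that agree in their first $n$ places. We assume that $U$ is continuous, which means that $\omega_n\to0$. We also take it to be non-constant, scaled to have minimum 0 and maximum 1. It is *discounted* if

$$U(\sigma w)=r(\sigma)+\beta(\sigma)U(w),\qquad 0\le\beta(\sigma)<1, \tag{1}$$

for all $\sigma\in\Sigma$ and all $w$. This is the stationary form of utility of Epstein (1983), with zero discount factors allowed.

A *project* is a finite Markov chain in a given state. When operated it produces an outcome and changes state, and both are observed. Otherwise it is frozen. Projects evolve independently, and one is operated at each step.

We identify a project $x$ with the law of the pair $(\rho,x')$, where $\rho$ is its next outcome and $x'$ the project that it becomes. Every finitely supported law on such pairs defines a project, so projects may be specified by linear combinations.

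For a family $\mathcal G$ of projects let $F(h;\mathcal G)$ be the maximal expectation of $U(hw)$. Then

$$F(h;\mathcal G)=\max_{x\in\mathcal G}Q_x(h;\mathcal G),\qquad Q_x(h;\mathcal G)=\int F(h\rho;\mathcal G\setminus x,\,x')\,x(d\rho,dx'). \tag{2}$$

A policy that always attains this maximum is optimal, since $F(h;\mathcal G)$ is within $\omega_{|h|}$ of every $U(hw)$. We call $x$ *$\varepsilon$-optimal* if $Q_x(o;\mathcal G)\ge F(o;\mathcal G)-\varepsilon$.

Let $u$ be a finitely supported signed measure on pairs $(\rho,x')$, of total mass zero, whose positive part has mass $\|u\|$. Its *worth* is

$$u(h;\mathcal G)=\int F(h\rho;\mathcal G,x')\,u(d\rho,dx'),\qquad\text{so that}\quad |u(h;\mathcal G)|\le\|u\|\,\omega_{|h|}. \tag{3}$$

*Lemma 1.* Follow an optimal policy for $(\mathcal G,x)$ from $h$. Let $g$ be the history, and $\mathcal G'$ the other projects, when $x$ is first operated. Then for any project $y$

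$$F(h;\mathcal G,x)-F(h;\mathcal G,y)\le E\,[(x-y)(g;\mathcal G')], \tag{4}$$

the term in brackets being zero if $x$ is never operated. If $\mathcal G$ contains $n-1$ copies of $x$, the policy can be chosen so that $|g|\ge|h|+n-1$.

*Proof.* Use the same policy for $(\mathcal G,y)$ up to and including the first operation of $y$, and act optimally afterwards. The resulting loss is the right-hand side of (4). For the last assertion, break ties so that the other copies are started first. ■

Suppose now that $U$ and $N$ are common knowledge, but each project is known only to its owner. In a *protocol* the owners broadcast messages, each depending on the speaker's project and on earlier messages. The record of messages determines who speaks next, when to stop and which project to name. Protocols are deterministic unless otherwise stated. A protocol has *one round* if no message depends on another.

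A *real protocol* consists of a fixed finite sequence of real announcements. For each fixed state space, every announcement is continuous in the speaker's transition probabilities and the earlier announcements. The final choice may be any function of the record.

For interactive protocols of either kind we shall use only the *crossing property*: if two families produce the same record, then so does any family that takes each of its projects from one or the other.

Some further notation is needed. Let $p$ be the *standard project*, which produces independent uniform outcomes for ever, and put $m(h)=F(h;p)$. Once a family contains $p$, further copies change no value. Put $\pi=1/(2|\Sigma|)$ and

$$\langle\rho,x\rangle=\delta_{(\rho,x)}-\delta_{(\rho,p)},\qquad d_v=\sum_\rho v(\rho)\,\delta_{(\rho,p)}\quad\Big(\sum_\rho v(\rho)=0\Big).$$

Finally, divide $[1,2]$ into $k$ equal cells. For $\xi\in[0,1]^k$ let $\mu_\xi$ be the probability measure to which cell $j$ contributes mass $(1-\xi_j)/k$ at its midpoint and $\xi_j/(2k)$ at each end. If $G$ is convex with Lipschitz constant $\lambda$, then summing the increases of slope over the cells gives

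$$0\le\int G\,d(\mu_\xi-\mu_0)\le\lambda/k^2. \tag{5}$$

## 3. TWO CASES IN WHICH THE PROBLEM DECOMPOSES

*Theorem 1.* (i) If $U$ is discounted, one round of $O(\log1/\varepsilon)$ bits per project finds an $\varepsilon$-optimal project, and a one-round real protocol finds an optimal one.

(ii) If $U$ is a function of $(w_1,w_2)$ but not of $w_1$ alone, the same holds with two rounds. However, if $N\ge3$, a one-round protocol needs at least $c\varepsilon^{-1/2}$ bits for small $\varepsilon$, where $c>0$ depends on $U$, and no one-round real protocol always finds an optimal project.

*Proof.* (i) We recall Whittle's argument, to check that it tolerates variable discounting and rounding. Put $L\theta(x)=E[r(\rho)+\beta(\rho)\theta(x')]$, and let $\phi(x,M)$ solve $\phi=\max(M,L\phi)$. Write $\phi_i(M)=\phi(x_i,M)$. This function is convex, with slope in $[0,1]$.

The difference $M-L\phi_i(M)$ has slope between $1-\max\beta$ and 1. It has a unique zero $M_i\in[0,1]$, which is continuous in the transition probabilities. Define

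$$\hat F=1-\int_0^1\prod_j\phi_j'(M)\,dM=\int\phi_i(M)\,P_i(dM). \tag{6}$$

The second form follows by partial integration, $P_i$ being the probability measure on $[0,\max_{j\ne i}M_j]$ with distribution function $\prod_{j\ne i}\phi_j'$. Hence, with $L_i$ acting on project $i$,

$$\hat F-L_i\hat F=\int(\phi_i-L\phi_i)\,dP_i,\qquad 0\le\phi_i(M)-L\phi_i(M)\le(M-M_i)^+.$$

This is non-negative, and vanishes if $M_i$ is maximal. So $\hat F$ solves the dynamic programming equation and equals $F$. Moreover $F-Q_{x_i}\le\max_jM_j-M_i$. It suffices, then, to announce the $M_i$ to accuracy $\varepsilon/2$.

(ii) Let $q(x)$ be the law of the next outcome of $x$, and extend $U(\rho,\cdot)$ linearly to such laws. Then

$$Q_{x_i}=E\max\Big\{U(\rho,q(x_i')),\ \max_{j\ne i}U(\rho,q(x_j))\Big\}.$$

The owners announce first the $q(x_j)$ and then the $Q_{x_i}$, either exactly or to accuracy a small multiple of $\varepsilon$.

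For the lower bound choose $\sigma$ and $d=d_v$ so that $p+d$ is a project and $d_*=\sum_\rho v(\rho)U(\sigma,\rho)>0$. For a small fixed $\eta$ put

$$x_\xi=p+\pi\langle\sigma,p+d\rangle+\pi\int\langle\sigma,p+\eta Xd\rangle\,\mu_\xi(dX),$$

and consider the family $(x_\xi,\ x_\zeta,\ p+\eta sd,\ p,\ldots,p)$, with $s\in[1,2]$. The first two projects have $Q\ge m(o)+\pi d_*$. The others have $Q\le m(o)+O(\eta)$, and so are not $\varepsilon$-optimal. If $s$ is the midpoint of cell $j$, then

$$Q_{x_\xi}-Q_{x_\zeta}=\pi\eta d_*\int\max(X,s)\,(\mu_\xi-\mu_\zeta)(dX)=\pi\eta d_*(\xi_j-\zeta_j)/(4k^2).$$

Suppose the first owner sends the same message for $\xi$ and $\xi'$, and take $\zeta=(\xi+\xi')/2$. For each $j$ the protocol then loses at least a constant times $|\xi_j-\xi'_j|/k^2$ on one of the two families.

If $\varepsilon$ is a small multiple of $k^{-2}$, the $2^k$ vertices of the cube therefore need distinct messages. For exact optimality the message must be an injective function on $[0,1]^k$, and no continuous map into a Euclidean space of lower dimension is injective. ■

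## 4. A REVERSAL OF PRIORITIES

Call a history $h$ *live* if $U(h\,\cdot)$ is not constant. Call it *early* if some $h\rho$ is live, and *final* otherwise. At a final history only the next outcome can matter.

A *tilt* is a signed measure $\lambda(y-p)$, where $\lambda\ge0$ and $y$ is a project. The tilts form a convex cone, which contains every $d_v$ and every $\langle\rho,x\rangle$. If $u$ is a tilt then $p+\eta u$ is a project for small $\eta>0$. The *yield* of $u$ is the function $u(h)=u(h;p)$. By (3) it tends uniformly to zero as $|h|\to\infty$, and it vanishes at histories that are not live.

For a bounded function $u$ of histories, let $Tu(h)$ be the mean of $u(h\rho)$ over $\rho$. Let $Su(h)$ be the value of optimally stopping $u$ as $h$ is extended by independent uniform outcomes, with immediate stopping allowed and reward zero for never stopping. Thus $S$ is subadditive, $Su=\max(u,TSu)\ge0$, and $Su=u$ whenever $u\ge Tu\ge0$.

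Since $m$ is a martingale under $p$, a tilt $u$ satisfies

$$F(h;\,p+\eta u,\,p)=m(h)+\eta\,Su(h). \tag{7}$$

It follows that $h\mapsto Su(h\tau)$ is again a yield, namely that of $\eta^{-1}\langle\tau,p+\eta u\rangle$. By averaging over $\tau$, so is $TSu$.

If $h$ is live then $Sd_v(h)>0$ for some $v$, since otherwise $m$ would be constant on the extensions of $h$. Consequently $h$ is early if and only if $TSu(h)>0$ for some tilt $u$. At a final history $Su=u^+$.

*Lemma 2.* Given finitely many early histories, there is a tilt $\chi$ such that $\chi\ge T\chi\ge0$ everywhere, $\chi>T\chi$ at the given histories, and $\chi=0$ at all final histories.

*Proof.* By addition it is enough to treat one history $h$. Choose $v$ so that $u=TSd_v$ is positive at $h$. Then $u\ge Tu\ge0$, so each $T^ju=TS(T^{j-1}u)$ is a yield. All these functions vanish at final histories. Take $\chi=u+Tu+\cdots+T^{l-1}u$. Then $\chi-T\chi=u-T^lu$, which is positive at $h$ for large $l$. ■

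*Lemma 3.* If the one-letter history $\sigma$ is early, then one of the following holds.

(i) There are tilts $a,b$ with $a(o)>\max\{b(o),0\}$ and $b(\sigma)>\max\{a(\sigma),0\}$.

(ii) There are $r$ and $\beta\in(0,1)$ such that $U(\sigma w)=r+\beta U(w)$ for all $w$, and $u(\sigma)=\beta u(o)$ for all tilts $u$.

*Proof.* Consider the functionals $u(o)$ and $u(\sigma)$ on the linear span of the tilts. By Lemma 2 both are positive at some $\chi$. If they are linearly independent, some difference $a-b$ of tilts makes the first positive and the second negative. Adding a large multiple of $\chi$ to both $a$ and $b$ gives (i).

Otherwise there is a $\beta>0$ such that

$$u(\sigma h)=\beta u(h)\quad\text{for all tilts }u \tag{8}$$

holds at $h=o$. Suppose that (8) holds at $h$, and let $g=h\tau$. Applying it to the yield $Su(\cdot\,\tau)$ gives

$$Su(\sigma g)=\beta Su(g)\quad\text{for all tilts }u.$$

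Taking $TSu$ in place of $u$ shows that $g$ and $\sigma g$ are both early or both final.

If both are early, take $\chi$ from Lemma 2 for these two histories. Since $TS(u+\lambda\chi)\le TSu+\lambda T\chi$, we have $S(u+\lambda\chi)=u+\lambda\chi$ at both of them for all large $\lambda$. Hence (8) holds at $g$.

If both are final, the choices $u=\pm d_v$ give $d_v(\sigma g)=\beta d_v(g)$, and all yields vanish at their proper extensions.

By induction, $d_v(\sigma h)=\beta d_v(h)$ for all $h$ and $v$. The martingale $m(\sigma h)-\beta m(h)$ therefore takes a common value at the one-letter extensions of each $h$, and so is constant. Continuity gives the identity for $U$. Finally $\beta<1$, because $\beta^n\le\omega_n$. ■

## 5. FAILURE OF DECOMPOSITION IN ALL OTHER CASES

In this section $U$ is neither discounted nor a function of $(w_1,w_2)$. Some letter is then early. We shall fix letters $\sigma,\tau$ and tilts $a,b,e,f,\chi$, and define for small $\eta$ a project $A$ together with

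$$B=p+\eta b,\qquad Z=p+\eta(b+\chi),\qquad J_X=p+\eta(e+Xf).$$

We call the $J_X$ *prizes*. Except for $J_3$ below, they have $X\in[1,2]$.

*Case 1: some early letter $\sigma$ satisfies Lemma 3(i).* Take $a,b$ from that lemma and put $A=p+\eta a$. Take $\chi$ from Lemma 2 for $o$ and $\sigma$, scaled so that $a(o)>b(o)+\chi(o)$.

Choose $\tau$ with $\sigma\tau$ live, and let $e$ be whichever of $0,a,b$ has greatest yield at $\sigma\tau$. Choose $f$ with

$$f(\sigma\tau)>TSf(\sigma\tau). \tag{9}$$

Lemma 2 supplies such an $f$ if $\sigma\tau$ is early, and some $d_v$ serves if it is final. Scale $f$ so that $2|f(\sigma)|<\chi(\sigma)-T\chi(\sigma)$.

*Case 2: every early letter satisfies Lemma 3(ii).* Let $\sigma$ be early, with factor $\beta$. Since $U$ is not discounted, some letter $\tau$ is live and final. Then so is $\sigma\tau$. Put $e=0$ and choose $f=d_v$ with $\pi f(\tau)=1$. Then $\pi f(\sigma\tau)=\beta$, and (9) holds.

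Take $\chi_0$ from Lemma 2 for $o$ and $\sigma$, with $\chi_0(o)=1$ and hence $\chi_0(\sigma)=\beta$. With $\lambda>0$ so large that $2|f(\sigma)|\le(\lambda+2)\beta$, put

$$a=\lambda\chi_0,\qquad b=(\lambda+2)\chi_0,\qquad \chi=\tfrac12\chi_0,\qquad A=p+\eta a+\pi\langle\tau,J_3\rangle.$$

Here the reversal will be caused by possession of a prize, which makes $J_3$, and hence $A$, less valuable.

In either case define, for $\xi,\zeta\in[0,1]^k$, $|t|\le\eta^{3/2}$ and a constant $\gamma\in(0,\pi]$,

$$Y_\xi=A+\eta\int\langle\sigma,J_X\rangle\,\mu_\xi(dX),\qquad Z_\zeta=Z+\gamma\int\langle\tau,J_X\rangle\,\mu_\zeta(dX),$$

$$Y=Y_\xi+t^-\chi/\chi(o),\qquad R=Y_0+t^+\chi/\chi(o).$$

All these are projects when $\eta$ is small. The family $\mathcal G(\xi,t;\zeta)$ consists of $n$ copies each of $Y$, $R$ and $B$, together with $p$ and $Z_\zeta$.

We shall choose $\gamma$ first, then $n$ large, and then $\eta$ small. Constants $C$ are independent of $n$, while those implied by $O(\cdot)$ may depend on $n$. Neither kind depends on $\eta,k,\xi,\zeta,t$ or the prize values.

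Call the projects just defined, together with $p$, *small*. By (3) and Lemma 1, if $x$ is small then the worth of $x-p$ at $g$ is at most $C\eta\omega_{|g|}$ in modulus, whatever the other projects.

Let $\mathcal G$ be a family of $O(1)$ small projects which contains $p$, and let $u$ be one of our fixed tilts. Replacing the members of $\mathcal G$ by $p$ one at a time gives

$$u(g;\mathcal G)=u(g)+O(\eta). \tag{10}$$

Further, if $x$ is small, $\theta\ge0$ and $x-\theta u$ is a project, then

$$F(g;\mathcal G,x)-F(g;\mathcal G,x-\theta u)\le\theta\{Su(g)+O(\eta)\}. \tag{11}$$

To see this, apply Lemma 1. In calculating its expectation, delete the terms in $a,b,e,f,\chi$ from the transition laws, keeping the policy and the names of the states. Each project passes through at most two altered transitions, so the law of the whole process changes by $O(\eta)$ in total variation. In the altered process all projects remain small, and each outcome is uniform given the past. Relation (10) and the definition of $S$ now give (11).

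*Lemma 4.* There are $\kappa,\gamma>0$ such that the following hold for all large $n$ and all sufficiently small $\eta$. Let $\mathcal B$ consist of $2n-1$ copies of $Y_0$, $n$ copies of $B$, and $p$.

(a) At $o$, in $\mathcal G(\xi,t;\zeta)$, every choice other than a copy of $Y$ or $R$ loses at least $\kappa\eta$.

(b) At $\sigma$, in $(\mathcal B,J_X,Z_\zeta)$, it is optimal to operate $Z_\zeta$.

(c) At $\sigma\tau$, in $(\mathcal B,J_X,J_s)$, it is optimal to operate one of the two prizes.

*Proof.* First replace $Y,R,Y_0$ by $A$, and $Z_\zeta$ by $Z$. For a member $x$ of any of the three families $\mathcal G$, write

$$Q_x(g;\mathcal G)=TF(g;\mathcal G)+(x-p)(g;\mathcal G\setminus x)-\{TF(g;\mathcal G)-TF(g;\mathcal G\setminus x,p)\}.$$

The first term is the same for all $x$. Call the second the *gain* of $x$, and the term in braces its *cost*.

Costs are non-negative, since $\mathcal G$ contains $p$. By the last part of Lemma 1, the costs of $A$ and $B$ are at most $C\eta\omega_n$. Now use (11) to replace $Z$ by $B$, and $J_X$ by $p+\eta e$, which is one of $p,A,B$. Apart from errors $C\eta\omega_n+O(\eta^2)$, this bounds the cost of $Z$ by $\eta T\chi(g)$, and that of $J_X$ by $\eta X\,TSf(g)$.

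By (10), the gain of $p+\eta u$ is $\eta u(g)+O(\eta^2)$. This covers every project except $A$ in Case 2. In that case $\tau$ and $\sigma\tau$ are final, and only prizes have non-zero gain there. So the extra term $\pi\langle\tau,J_3\rangle$ contributes $3\eta$ in (a), $(3-X)\beta\eta\le2\beta\eta$ in (b), and zero in (c).

We now compare gain less cost, in units of $\eta$ and apart from errors $C\omega_n+O(\eta)$.

* In (a), project $A$ scores $a(o)$ in Case 1 and $\lambda+3$ in Case 2. Every other project scores at most $\max\{0,b(o)+\chi(o)\}$, which is smaller.
* In (b), project $Z$ scores at least $b(\sigma)+\chi(\sigma)-T\chi(\sigma)$. Every other project scores at most $\max\{b(\sigma),e(\sigma)+Xf(\sigma)\}$, which is smaller.
* In (c), prize $J_X$ scores at least $e(\sigma\tau)+X(f-TSf)(\sigma\tau)$. Every project that is not a prize scores at most $e(\sigma\tau)$, which is smaller by (9).

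These margins are uniform in $X$ and independent of $n$. For suitable $\kappa$, large $n$ and small $\eta$, the corresponding differences of $Q$ are thus at least $3\kappa\eta$.

By Lemma 1, restoring the original projects changes each $Q$ by at most $C\gamma\eta+O(\eta^{3/2})$. This is less than $\kappa\eta$ if $\gamma$ and $\eta$ are small. ■

*Lemma 5.* Let $D(\xi,t;\zeta)=Q_Y-Q_R$, evaluated at $o$ in $\mathcal G(\xi,t;\zeta)$. For large $n$ and small $\eta$,

$$\Big|D(\xi,t;\zeta)-\Lambda(\xi)+t+\sum_{j=1}^k\alpha_j\xi_j\zeta_j\Big|\le\{C\omega_n+O(\eta)\}\Big(\frac{\eta^2}{k^2}+|t|\Big). \tag{12}$$

Here $\Lambda$ is linear, with $0\le\Lambda(\xi)\le C\eta^2/k^2$, and $c_0\eta^2/k^3\le\alpha_j\le C\eta^2/k^3$. The constant $c_0>0$ is independent of $n,\eta,k$, and the $\alpha_j$ do not depend on $\xi,t,\zeta$.

*Proof.* For any $\mathcal G$, the function $F(g;\mathcal G,J_X)$ is convex in $X$, since the return from each policy is affine in $X$. By Lemma 1 it has Lipschitz constant at most $C\eta\omega_{|g|}$. By (5), the worths at $g$ of $Y-Y_0$ and $R-Y_0$ are therefore at most

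$$C\omega_{|g|}\,(\eta^2/k^2+|t|) \tag{13}$$

in modulus.

Let $\mathcal H$ be the family $\mathcal G(\xi,t;\zeta)$ with one $Y$ and one $R$ removed. Then

$$D=(Y-R)(o;\mathcal H,R)+\int\{F(\rho;\mathcal H,x',R)-F(\rho;\mathcal H,x',Y)\}\,R(d\rho,dx').$$

Since $\mathcal H$ contains $n-1$ copies of both $Y$ and $R$, Lemma 1 and (13) bound the modulus of the integral by $C\omega_n(\eta^2/k^2+|t|)$.

In the first term, $Y-R=(Y_\xi-Y_0)-t\chi/\chi(o)$. By (10) the second part contributes $-t+O(\eta|t|)$. The first part has norm at most $\eta$. In evaluating its worth we may thus replace all copies of $Y$ and $R$ in the family by $Y_0$, with error $O(\eta)(\eta^2/k^2+|t|)$. So, to the accuracy claimed in (12),

$$D+t\simeq\eta\int F(\sigma;\mathcal B,J_X,Z_\zeta)\,\nu_\xi(dX),\qquad\nu_\xi=\mu_\xi-\mu_0.$$

Let $\Lambda(\xi)$ be the right-hand side at $\zeta=0$. Its bounds follow from (5). By Lemma 4(b), the right-hand side for general $\zeta$ is exactly

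$$\Lambda(\xi)+\eta\gamma\iint K(X,s)\,\nu_\xi(dX)\,\nu_\zeta(ds),\qquad K(X,s)=F(\sigma\tau;\mathcal B,J_X,J_s). \tag{14}$$

It remains to find the form of $K$. The return from operating $J_X$ at $\sigma\tau$ is $K_0(s)+XK_1(s)$, where

$$K_0(s)=\int F(\sigma\tau\rho;\mathcal B,J_s,x')\,(p+\eta e)(d\rho,dx'),\qquad K_1(s)=\eta f(\sigma\tau;\mathcal B,J_s).$$

Both functions are Lipschitz. By Lemma 1, (10) and (11), we have almost everywhere

$$K_1=\eta f(\sigma\tau)+O(\eta^2),\quad K_1'=O(\eta^2),\quad |K_0'|\le C\eta,\quad K_0'\le\eta\,TSf(\sigma\tau)+O(\eta^2).$$

By (9), there is then a $c_1>0$, independent of $n$, such that for small $\eta$

$$c_1\eta\le H(X):=K_1(X)-K_0'(X)-XK_1'(X)\le C\eta.$$

The same estimates show that $K_0(s)+XK_1(s)>K_0(X)+sK_1(X)$ when $X>s$. Lemma 4(c) therefore gives

$$K(X,s)=K_0(X\wedge s)+(X\vee s)\,K_1(X\wedge s).$$

For almost every $X$, the derivative $\partial K/\partial X$ equals $K_1(s)$ when $s<X$, and $K_0'(X)+sK_1'(X)$ when $s>X$. As a function of $s$ it has a jump $-H(X)$ at $s=X$, and derivative $K_1'(X\wedge s)$ elsewhere.

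Put $\bar\nu(X)=\nu((X,2])$. Two partial integrations give

$$\iint K\,d\nu_\xi\,d\nu_\zeta=-\int_1^2H\,\bar\nu_\xi\,\bar\nu_\zeta\,dX+\int_1^2\!\!\int_1^2K_1'(X\wedge s)\,\bar\nu_\xi(X)\,\bar\nu_\zeta(s)\,dX\,ds.$$

On the left and right halves of cell $j$, the function $\bar\nu_\xi$ equals $-\xi_j/(2k)$ and $\xi_j/(2k)$ respectively. The double integral on the right is thus $O(\eta^2/k^2)$. Substitution in (14) proves (12), with

$$\alpha_j=\frac{\eta\gamma}{4k^2}\int_{\text{cell }j}H(X)\,dX,\qquad c_0=\gamma c_1/4.\qquad■$$

*Theorem 2.* Suppose that the continuous criterion $U$ is neither discounted nor a function of the first two outcomes. Then there are $N_0$ and $c>0$ such that, for every $N\ge N_0$:

(i) for all small $\varepsilon$, any protocol that always names an $\varepsilon$-optimal project uses at least $c\varepsilon^{-1/2}$ bits on some family;

(ii) no real protocol always names an optimal project.

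Both statements hold even if all the projects but one have the same owner.

*Proof.* Put

$$\Delta=\frac{c_0\eta^2}{32k^2},\qquad t(\xi)=\Lambda(\xi)-\sum_j\alpha_j\xi_j^2+2\Delta.$$

Then $|t(\xi)|\le C\eta^2/k^2$. We can therefore fix $n$, and then $\eta$, independently of $k$, so that $|t(\xi)|\le\eta^{3/2}$, the bound in (12) is at most $\Delta$, and $\Delta<\kappa\eta$.

Take $N_0=3n+2$, and add copies of $p$ if $N$ is larger. Write $[\xi,\zeta]$ for the family $\mathcal G(\xi,t(\xi);\zeta)$. One of its projects depends only on $\zeta$, and the rest depend only on $\xi$.

By (12) we have $D\le-\Delta$ in $[\xi,\xi]$. If $\varepsilon<\Delta$, then by Lemma 4(a) the protocol must name a copy of $R$ in that family.

Call $\xi$ and $\zeta$ *distant* if $\sum_j(\xi_j-\zeta_j)^2\ge k/4$. For a distant pair, the values of $D$ in $[\xi,\zeta]$ and $[\zeta,\xi]$ have sum at least

$$\sum_j\alpha_j(\xi_j-\zeta_j)^2-4\Delta-2\Delta\ge2\Delta.$$

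In one of these two families, then, no copy of $R$ is $\varepsilon$-optimal. By the crossing property, $[\xi,\xi]$ and $[\zeta,\zeta]$ must produce different records.

(i) By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection therefore gives at least $e^{k/8}$ mutually distant points, and so at least that many records. The condition $\varepsilon<\Delta$ allows $k$ to be of order $\varepsilon^{-1/2}$.

(ii) Suppose that there are $l$ real announcements. Take $k=2l$, and vectors $z_1,\ldots,z_k\in\mathbb R^{l+1}$ of which any $l+1$ are linearly independent.

For $y$ on the unit sphere, at most $l$ of the products $y\cdot z_j$ vanish. By compactness we can scale the $z_j$ so that, for every such $y$, at least $l$ of the products have modulus at least 1.

Let $\xi_j(y)$ be the point of $[0,1]$ nearest to $(1+y\cdot z_j)/2$. Then $\xi(y)$ and $\xi(-y)$ are always distant. But the record produced by $[\xi(y),\xi(y)]$ is a continuous map from the sphere to $\mathbb R^l$. By the Borsuk–Ulam theorem it takes the same value at some $y$ and $-y$, which is a contradiction. ■

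Since only the crossing property was used, the bound in (i) applies equally to verification. Suppose that a fully informed adviser announces a choice with a supporting message, such as a list of prices, and that each owner merely checks the announcement against his own project. If some announcement is always accepted by all, and unanimous acceptance guarantees $\varepsilon$-optimality, then the announcement must sometimes have length at least $c\varepsilon^{-1/2}$.

## 6. SHARPNESS AND RANDOMIZATION

Whittle's formula shows that the exponent in Theorem 2 is attained. Let $V(w)=\sum_{t\ge1}\beta^{t-1}r(w_t)$, with $0<\beta<1$ and $r$ non-constant, and consider the quasi-hyperbolic criterion

$$U(w)=r(w_1)+\delta\,V(w_2w_3\ldots),\qquad\delta>0,\quad\delta\ne\beta. \tag{15}$$

After rescaling, this satisfies the hypothesis of Theorem 2.

*Theorem 3.* For the criterion (15) and fixed $N$, one round of $O(\varepsilon^{-1/2})$ bits finds an $\varepsilon$-optimal project.

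*Proof.* Scale $V$ to have minimum 0 and maximum 1. Let $\phi_j$ be the retirement curves for $V$, and put $\psi_i(M)=E\phi(x_i',M)$. By (6),

$$Q_{x_i}=Er(\rho)+\delta\Big\{1-\int_0^1\psi_i'(M)\prod_{j\ne i}\phi_j'(M)\,dM\Big\}.$$

All these curves lie in the class of convex functions on $[0,1]$ with slope in $[0,1]$ and value 1 at $M=1$. By partial integration, the expression in braces is the average of any one curve against a probability measure determined by the others. Replacing each curve by a member of the class within uniform distance $\theta$ therefore changes it by at most $N\theta$.

Uniformly bounded and uniformly Lipschitz convex functions on an interval have $\theta$-nets whose cardinality has logarithm $O(\theta^{-1/2})$ (Bronshtein, 1976). Each owner sends net points for his two curves, with $\theta$ a small multiple of $\varepsilon/N$, together with a rounded value of $Er(\rho)$. ■

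Thus a change in the first discount factor alone forces the projects to exchange as much information, in order of magnitude, as their whole retirement curves contain.

For finite horizons, randomization does not restore decomposition.

*Theorem 4.* Suppose that $U$ depends on only finitely many outcomes, but not only on the first two. Then there are $N_0$ and $c>0$ such that, for $N\ge N_0$ and small $\varepsilon$, a protocol with shared randomness that names an $\varepsilon$-optimal project with probability at least $2/3$ on every family needs at least $c\varepsilon^{-1/5}$ bits.

*Proof.* Such a $U$ is not discounted, so Lemma 5 applies. Fix $n$ large enough that also $\omega_n=0$. For $\xi,\zeta\in\{0,1\}^k$ put

$$\Delta=c_0\eta^2/(4k^3),\qquad t=\Lambda(\xi)-2\Delta.$$

The error in (12) is $O(\eta^3/k^2)$, which is at most $\Delta$ if $\eta$ is a small fixed multiple of $1/k$. Then $D\ge\Delta$ if $\xi$ and $\zeta$ have disjoint supports, and $D\le-\Delta$ otherwise.

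For $\varepsilon<\Delta$ the protocol therefore decides whether two subsets of $\{1,\ldots,k\}$, held by different parties, are disjoint. To do so with error probability at most $1/3$ requires a number of bits proportional to $k$ (Kalyanasundaram and Schnitger, 1992). Since $\Delta$ is of order $k^{-5}$, the result follows. ■

The projects used in the lower bounds are general Markov chains, with a number of states proportional to $k$. We make no claim for narrower classes such as Bernoulli arms with beta priors. The least possible $N_0$, and the cost of randomized protocols for general infinite-horizon criteria, remain undetermined.
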